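\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\apx}{\operatorname{apx}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tail}{\bar\Phi}

\begin{document}
\title{The generalized vertex cover problem with bounded degrees:\\ approximation thresholds under the Unique Games Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the generalized vertex cover problem (GVC), an edge costs $q^0$, $q^1$ or $q^2$ according to how many of its ends are chosen. Pandey and Punnen gave a $\max\{2,\alpha,\alpha\beta\}$-approximation for non-negative instances with $q^2\le\alpha q^1$ and $q^1\le\beta q^0$. We determine how far this can be improved on graphs of maximum degree $d\ge3$, for every fixed $\alpha\ge1$ and all $\beta\ge1$. Our algorithms are randomized, and our lower bounds assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For $\alpha\le2$ the best ratio is $2-\frac{2+o(1)}{\ln d}\ln\frac{\ln^2d}{\beta+\ln d}$ if $\beta=o(\ln^2d)$, and $2-\Theta(\beta^{-1/2})$ if $\beta=\Omega(\ln^2d)$. For $\alpha>2$ it is $\alpha-\Theta(\min\{\frac{\ln\ln d}{\ln d},(\beta\ln d)^{-1/3},\beta^{-1/2}\})$. We also discuss some special cases of GVC.
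\end{abstract}

\section{Introduction}

Consider a graph $G=(V,E)$ with a cost $c_i$ on each vertex and three costs $q_e^0,q_e^1,q_e^2$ on each edge. A set $U\subseteq V$ pays $c_i$ for each $i\in U$ and $q_e^{|e\cap U|}$ for each edge $e$. The \textit{generalized vertex cover problem} (GVC) asks for a cheapest set. For rational $\alpha,\beta\ge1$ and an integer $d\ge3$, let GVC$(\alpha,\beta,d)$ consist of the instances with maximum degree at most $d$, non-negative costs, and
\[
q_e^2\le\alpha q_e^1,\qquad q_e^1\le\beta q_e^0\qquad\text{for all }e\in E.
\]
Let $\apx(\alpha,\beta,d)$ be the infimum of the expected approximation ratios of randomized polynomial time algorithms for this class. Throughout, $R=\max\{2,\alpha\}$. We regard $\alpha$ as fixed, and implied constants may depend on it.\\

Hassin and Levin \cite{HL} introduced GVC and gave 2-approximation algorithms for the case $\alpha=\beta=1$, denoted by GVC-HL. Pandey and Punnen \cite{PP} introduced the parameters $\alpha$ and $\beta$, and proved that rounding a half-integral solution of the linear programming relaxation has ratio at most $\max\{2,\alpha,\alpha\beta\}$. The case $q^1=q^2=0$, denoted by GVC1-HB, was studied by Hochbaum \cite{Ho}. Bar-Yehuda, Hermelin and Rawitz \cite{BHR} obtained the ratio $2-2/d$ for it.\\

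More is known for the minimum weight vertex cover problem (MWVCP). Halperin \cite{Ha} achieved the ratio $2-(2-o(1))\ln\ln d/\ln d$. Austrin, Khot and Safra \cite{AKS}, refining the work of Khot and Regev \cite{KR}, showed that this is optimal under the Unique Games Conjecture (UGC) \cite{Kh}. These two results are the closest to ours. An improvement of the same order over 2 is known for partial vertex cover \cite{HS}. Recent work on Boolean constraint problems of bounded degree \cite{Bu,GH,Gh} concerns maximizing the number of satisfied constraints. A proof of the UGC has been announced in \cite{OA}. We state it as an assumption, and write (H) for the hypothesis that the UGC holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.\\

In this paper we find $R-\apx(\alpha,\beta,d)$ under (H), up to a constant factor for all $\beta$ and $d$, and up to a factor $1+o(1)$ when $\beta$ is not too large. For $\alpha\le2$,
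\begin{equation}\label{eq:small}
2-\apx(\alpha,\beta,d)=
\begin{cases}
\dfrac{2+o(1)}{\ln d}\,\ln\dfrac{\ln^2d}{\beta+\ln d}&\text{if }\beta=o(\ln^2d),\\[3mm]
\Theta(\beta^{-1/2})&\text{if }\beta=\Omega(\ln^2d).
\end{cases}
\end{equation}
For $\alpha>2$,
\begin{equation}\label{eq:large}
\alpha-\apx(\alpha,\beta,d)=\Theta\Bigl(\min\Bigl\{\frac{\ln\ln d}{\ln d},\ \frac1{(\beta\ln d)^{1/3}},\ \frac1{\sqrt\beta}\Bigr\}\Bigr),
\end{equation}
and this quantity is $(\alpha(\alpha-1)+o(1))\ln\ln d/\ln d$ if $\beta=o(\ln^2d/(\ln\ln d)^3)$. The algorithms do not need (H).

To read these formulas, put $\beta=(\ln d)^\theta$ with $0\le\theta<2$. For $\alpha\le2$, the coefficient of $\ln\ln d/\ln d$ is $2\min\{1,2-\theta\}$. Thus Halperin's ratio extends from MWVCP to GVC up to $\theta=1$ and no further. For $\alpha>2$ nothing changes at $\theta=1$. At the other extreme, when $\beta$ is large, graphs of maximum degree three already force a ratio of $R-O(\beta^{-1/2})$.\\

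Our lower bounds use the biased long codes and random sparsification of \cite{AKS}, the noise test of \cite{KKMO}, and the expander replacement of \cite{PY}. The new construction is a chain of long codes with slowly increasing bias, which produces the transition at $\theta=1$. Our algorithm uses Gaussian threshold rounding as in \cite{KMS,Ha}. The new step is to apply it only to a window of vertices, chosen from the level sets of the relaxation.\\

Section 2 contains the lower bounds. Section 3 gives the algorithm and completes the proofs of \eqref{eq:small} and \eqref{eq:large}. Section 4 treats GVC-HL, GVC1-HB and the vertex cover problem with node and edge weights.

\section{Complexity and hard instances}

It is convenient to describe a solution by the vertices that are \emph{not} chosen. We use two kinds of edges. A \textit{hard edge} has $q^0$ so large that no optimal solution leaves it uncovered, and $q^1=q^2=0$ unless stated otherwise. A \textit{soft edge of weight $\kappa$} has $(q^0,q^1,q^2)=(\kappa/\beta,\kappa,0)$. Parameters of the constructions are rounded to nearby rationals where necessary.

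\subsection{Gaussian estimates and long codes}

Let $\tail(t)$ be the probability that a standard normal variable exceeds $t$. Let $g,g'$ be standard normal variables with correlation $\rho$. For $z=\tail(u)$ and $z'=\tail(u')$, put
\[
\Gamma_\rho(z,z')=\Pr[g>u,\ g'>u'],\qquad S_\rho(z,z')=z+z'-2\Gamma_\rho(z,z').
\]
Thus $S_\rho$ is the probability that exactly one of the two events occurs. It is 1-Lipschitz in each argument, and $S_\rho(z,z')\ge|z-z'|$.

\begin{lem}\label{gauss}
Let $t\ge0$ and $p=\tail(t)$.
\begin{itemize}
\item[(a)] Let $0\le\rho<1$ and $\sigma=\sqrt{1-\rho^2}$. Then $S_\rho(z,z)\ge\frac z{12}\min\{1,(1+t)\sigma\}$ for $z\le p$, and $S_\rho(z,z')\ge\sigma z/24$ for $z\le1/2$ and all $z'$.
\item[(b)] If $0<s<1$ and $\rho=-\frac{1-s}{1+s}$, then $\Gamma_\rho(p,p)\ge\frac12\tail\bigl((t+1)\sqrt{(1+s)/s}\bigr)$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Write $z=\tail(u)$ with $u\ge t$. The normal hazard rate at $x\ge0$ is at least $\max\{x,\sqrt{2/\pi}\}\ge(1+x)/3$. Hence $\Pr[u<g\le u+\sigma]\ge z(1-e^{-(1+t)\sigma/3})$. Given such a value of $g$, the probability that $g'\le u$ is at least $\tail(1)$. The first bound follows since $2\tail(1)(1-e^{-1/3})>1/12$. For the second, take $t=0$ and use $S_\rho(z,z)\le S_\rho(z,z')+|z-z'|\le2S_\rho(z,z')$.

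(b) The variables $(g+g')/2$ and $(g-g')/2$ are independent, with variances $s/(1+s)$ and at most 1. Both $g$ and $g'$ exceed $t$ if the first variable exceeds $t+1$ and the second lies in $[-1,1]$.
\end{proof}

We use the following equivalent form of the UGC \cite{KR,BK}. A game is a biregular bipartite graph on $\mathcal A\cup\mathcal B$ with a permutation $\psi_{av}$ of $\{1,\dots,m\}$ on each edge $av$. A labeling $\lambda$ satisfies $av$ if $\psi_{av}(\lambda(a))=\lambda(v)$. For every $\delta>0$ there is an $m$ for which it is NP-hard to distinguish two cases. In the \textit{yes case}, some labeling satisfies all edges incident with a set $\mathcal A'\subseteq\mathcal A$ of size at least $(1-\delta)|\mathcal A|$. In the \textit{no case}, every labeling satisfies at most a $\delta$ fraction of the edges.\\

Fix $\pi_0,\dots,\pi_\ell\in(0,1)$. A \textit{point of level $k$} is a triple $(k,a,x)$ with $a\in\mathcal A$ and $x\in\{0,1\}^m$. Level $k$ carries the probability measure in which $a$ is uniform and the bits of $x$ are independent with mean $\pi_k$. A \textit{coupling} of levels $k$ and $l$, possibly equal, is a distribution $\mu$ on $\{0,1\}^2$ with means $\pi_k,\pi_l$ and correlation in $(-1,1)$. To draw a \textit{$\mu$-pair}, choose $v\in\mathcal B$ uniformly, two independent neighbours $a,a'$ of $v$, and $(x,x')$ from $\mu^m$. The pair is
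\[
\mathsf p=(k,a,x\circ\psi_{av}),\qquad \mathsf p'=(l,a',x'\circ\psi_{a'v}).
\]
For a function $h$ from points to $[0,1]$, let $h_{v,k}(x)$ be the average of $h(k,a,x\circ\psi_{av})$ over the neighbours $a$ of $v$, and let $z_k^h(v)$ be its mean. We regard $z_k^h$ as a random variable with $v$ uniform, and identify sets with their indicator functions. The next lemma is the standard long code argument.

\begin{lem}\label{code}
Fix the levels, finitely many couplings, and $\tau>0$. If $\delta$ is small enough, the following hold.
\begin{itemize}
\item[(a)] In the yes case there is a set $J$ of points with measure at least $\pi_k-\tau$ in each level $k$. For each coupling $\mu$, it separates a $\mu$-pair with probability at most $\mu(0,1)+\mu(1,0)+\tau$, and it contains no $\mu$-pair if $\mu(1,1)=0$.
\item[(b)] In the no case, for every $h$ and each coupling of levels $k,l$ with correlation $\rho$,
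\[
\Ex\,\Gamma_{-|\rho|}(z_k^h,z_l^h)-\tau\ \le\ \Ex[h(\mathsf p)h(\mathsf p')]\ \le\ \Ex\,\Gamma_{|\rho|}(z_k^h,z_l^h)+\tau .
\]
\end{itemize}
\end{lem}
\begin{proof}
For (a), take $J=\{(k,a,x):a\in\mathcal A',\ x_{\lambda(a)}=1\}$.

For (b), the middle term equals $\Ex_v\Ex[h_{v,k}(x)h_{v,l}(x')]$. Let $T$ be the operator that resamples each bit with probability $\gamma$. By the Fourier expansion, applying $T$ to both functions changes the inner expectation by at most $\max_j2\gamma j|\rho|^j$. Choose $\gamma$ so that this is at most $\tau/3$. Mossel \cite[Theorem 1.14]{Mo} proved that there is an $\iota>0$, independent of $m$, with the following property. If $f,f'$ take values in $[0,1]$, have means $z,z'$, and have all influences at most $\iota$, then $\Ex[f(x)f'(x')]$ lies between $\Gamma_{-|\rho|}(z,z')-\tau/3$ and $\Gamma_{|\rho|}(z,z')+\tau/3$.

It remains to show that at most a $\tau/3$ fraction of the vertices $v$ have a coordinate of influence more than $\iota$ in some $Th_{v,k}$. Suppose otherwise, and label each such $v$ by such a coordinate. For $a\in\mathcal A$, list the coordinates of influence at least $\iota/2$ in some $Th(k,a,\cdot)$. Each of these functions has total influence at most $1/\gamma$, so the list has size at most $2(\ell+1)/(\gamma\iota)$. By convexity of influences, at least an $\iota/2$ fraction of the neighbours of a labeled $v$ have the matching label in their lists. Random labels from the lists therefore satisfy an expected fraction at least $\tau\gamma\iota^2/(12(\ell+1))$ of the edges. This is impossible for small $\delta$.
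\end{proof}

\subsection{Bounding the degrees}

From now on $0<s\le1/2$ and $\pi_0=(1-s)/2$. Let $\mu_0$ couple level 0 with itself by $\mu_0(0,0)=s$ and $\mu_0(0,1)=\mu_0(1,0)=\pi_0$. Its correlation is $-(1-s)/(1+s)$.

List $N$ pairs of points, with repetitions, so that a uniform entry is distributed as a $\mu_0$-pair. Here $N$ is polynomial in the size of the game, and we may enlarge it by repeating the list. For each entry create two new vertices, called \textit{terminals}, one above each of its points, and join them by a hard edge. We call the two terminals a \textit{couple}. For a set $I$ of terminals and a set $J$ of points, let $\chi(I,J)$ be the fraction of terminals whose membership in $I$ differs from the membership of their point in $J$.

\begin{lem}\label{term}
Let $p=\tail(t)$, and suppose that one of the following holds.
\begin{itemize}
\item[(a)] $t=0$ and $\omega=0$.
\item[(b)] $t>0$, $0<\eta\le1/2$, $d$ is large enough in terms of $\eta$, $\omega=d^{-\eta/2}$, and
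\begin{equation}\label{eq:adm}
(t+1)^2(1+s)\le2(1-\eta)s\ln d.
\end{equation}
\end{itemize}
In randomized polynomial time one can add hard edges between terminals, each above a $\mu_0$-pair, so that all degrees are at most $d-1$ and the following holds in the no case with probability at least $2/3$. For every independent set $I$ of terminals and every set $J$ of points,
\begin{equation}\label{eq:term}
\Ex(z_0^J-p)_+\le\chi(I,J)+\omega .
\end{equation}
In case (b), moreover, $I$ contains at most a $p+\omega$ fraction of the terminals.
\end{lem}
\begin{proof}
(a) Add no edges. Given $v$, both points of a $\mu_0$-pair lie in $J$ with probability at least $2z_0^J-1$. A couple above such a pair has a terminal outside $I$. Hence $\Ex(2z_0^J-1)_+\le2\chi(I,J)$.

(b) We may assume that $4$ divides $N$ and that each point of level 0 has at least $d^3$ terminals. Sample $dN/4$ edges independently, each by drawing a $\mu_0$-pair and a uniform terminal above each of its points. Call a terminal exceptional if it receives a loop or more than $d-2$ sampled edges. Delete the sampled edges at exceptional terminals and merge parallel edges. The number of edges sampled at a terminal is binomial with mean at most $d/4$. So the expected fraction of exceptional terminals is at most $e^{-\Omega(d)}+d^{-2}$, and with probability at least $0.9$ this fraction is at most $1/d$.

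For a set $I$ of terminals, let $h(\mathsf p)$ be the fraction of the terminals above $\mathsf p$ that lie in $I$, with $h=0$ on the other levels. A sampled edge lies inside $I$ with probability $\Ex[h(\mathsf p)h(\mathsf p')]$. Except with probability $4^Ne^{-2N}$, every set for which this number is at least $8/d$ contains a sampled edge. Allowing for the exceptional terminals, every independent set of the final graph has $\Ex[h(\mathsf p)h(\mathsf p')]\le10/d$.

Lemma \ref{code}(b) with $\tau\le1/d$ now gives $\Ex\,\Gamma_\rho(z_0^h,z_0^h)\le11/d$, where $\rho=-(1-s)/(1+s)$. By Lemma \ref{gauss}(b) and \eqref{eq:adm}, $\Gamma_\rho(p,p)\ge d^{-1+\eta-o(1)}$. Therefore $\Ex(z_0^h-p)_+\le\Pr[z_0^h>p]\le\omega$. Both claims follow, because $\Ex z_0^h$ is the fraction of terminals in $I$ and $\Ex|z_0^J-z_0^h|\le\chi(I,J)$.
\end{proof}

In most of our constructions the points are vertices as well. Each terminal is then joined to its point by a soft edge of weight $\kappa_0/(2N)$. For some couplings $\mu$, each $\mu$-pair of distinct points is joined by a soft edge whose weight is $\kappa$ times its probability. The points of one level may also have costs equal to their measures.

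For an independent set $I$ of terminals and a set $J$ of points, the \textit{ideal cost} of $(I,J)$ is the cost of choosing all vertices outside $I\cup J$, with the terms $q^0$ of the soft edges omitted.

\begin{lem}\label{cloud}
Let $W$ be the total weight of the soft edges plus the total cost of the points. For suitable $N$, such a construction can be turned in polynomial time into an instance of maximum degree $d$ whose optimum exceeds the least ideal cost by an amount between $0$ and $O(W/\beta)$. Only soft edges are added.
\end{lem}
\begin{proof}
Choose $N$ so that all soft weights and point costs are integer multiples of $u=\kappa_0/(2N)$, and split them into units of size $u$. Edges at terminals are not split. Replace a point that carries $j$ units by a cubic expander on $\Theta(j)$ vertices in which $j$ edges are subdivided. Attach one unit to each subdivision vertex, which we call a port. The new vertices have degree three.

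By expansion, there is an absolute constant $C$ such that each cut of this gadget has at least $1/C$ times as many edges as there are ports on the side with fewer ports. Make the gadget edges soft, with weight $Cu$. Moving all vertices of a gadget to the side of the majority of its ports then does not increase the ideal cost. So the least ideal cost is unchanged. The total soft weight is $O(W)$, and the omitted terms add between $0$ and $O(W/\beta)$.
\end{proof}

In the yes case we always take $J$ from Lemma \ref{code}(a) and let $I$ be the set of terminals above $J$. This set is independent, and $\chi(I,J)=0$. Since $\tau$ is chosen after all other parameters, we omit error terms that vanish with $\tau$. If the optimum is at most $C_1$ in the yes case and at least $C_2$ in the no case, then (H) implies $\apx\ge C_2/C_1$.

\subsection{The lower bounds}

\begin{thm}\label{lower}
Assume (H). Then $R-\apx(\alpha,\beta,d)$ is at most
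\begin{itemize}
\item[(a)] $(R(R-1)+o(1))\ln\ln d/\ln d$ as $d\to\infty$, uniformly in $\beta$;
\item[(b)] $O(\beta^{-1/2})$ for all $\beta\ge1$ and $d\ge3$;
\item[(c)] $O((\beta\ln d)^{-1/3})$ for all $\beta\ge1$ and $d\ge3$.
\end{itemize}
\end{thm}
\begin{proof}
We use level 0 only. If $\alpha\le2$, give each terminal the cost $1/N$. If $\alpha>2$, give the hard edge of each couple the costs $q^1=1/N$ and $q^2=\alpha/N$. In both cases, if an independent set $I$ contains a fraction $y$ of the terminals, the couples cost $R-2(R-1)y$ in total. In the yes case this is $1+(R-1)s$.\\

(a) Use the terminals as the only vertices. Fix $0<\eta<1/2$, and put $p=1/\ln d$ and $s=(1+4\eta)\ln\ln d/\ln d$. Since $t^2\le2\ln(1/p)$, condition \eqref{eq:adm} holds for large $d$. In the no case, Lemma \ref{term} gives $y\le p+\omega=o(s)$. Hence
\[
\apx\ge\frac{R-o(s)}{1+(R-1)s}=R-(R(R-1)+o(1))s.
\]
Now let $\eta\to0$.\\

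For (b) and (c), include the points. Join by soft edges the pairs of the coupling of level 0 with itself that has correlation $\rho=1-1/\beta$. Put
\[
\kappa=24R\max\{1,\sqrt\beta/(1+t)\},\qquad \kappa_0=2\kappa+4R.
\]
The two bits of this coupling differ with probability at most $1/\beta$. By Lemma \ref{cloud}, the optimum in the yes case is at most
\begin{equation}\label{eq:yes}
1+(R-1)s+O\Bigl(\frac1\beta+\frac1{(1+t)\sqrt\beta}\Bigr).
\end{equation}
Since $\sqrt{1-\rho^2}\ge\beta^{-1/2}$, Lemma \ref{gauss}(a) gives $\kappa S_\rho(z,z)\ge2Rz$ for $z\le p$. By the Lipschitz property,
\[
\kappa S_\rho(z,z)\ge2Rz-(2\kappa+2R)(z-p)_+\qquad\text{for all }z.
\]
In the no case, consider any $(I,J)$ and write $z=z_0^J$ and $\chi=\chi(I,J)$. Then $y\le\Ex z+\chi$. By Lemma \ref{code}(b) and \eqref{eq:term}, the ideal cost is at least
\begin{equation}\label{eq:no}
R-2R(\Ex z+\chi)+\kappa\,\Ex S_\rho(z,z)+\kappa_0\chi\ \ge\ R-(2\kappa+2R)\omega .
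\end{equation}
Part (b) follows by taking $t=\omega=0$ and $s=1/(2\beta)$.

Part (c) follows from (b) if $\beta\ge\ln^2d$ or $d$ is bounded, and from (a) if $\beta\le\ln d$ and $d$ is large. Otherwise take
\[
t=(\ln d/\sqrt\beta)^{1/3}\ge1,\qquad s=8t^2/\ln d=8(\beta\ln d)^{-1/3}.
\]
Then \eqref{eq:adm} holds with $\eta=1/2$. The bound \eqref{eq:yes} is $1+O(s)$. The bound \eqref{eq:no} is $R-o(s)$, since $\kappa=O(\ln d)$, $\omega=d^{-1/4}$ and $s\ge1/\ln d$.
\end{proof}

For $\alpha\le2$ there is a better construction. We move the costs away from the terminals, to the end of a chain of levels. Along the chain the intended set of unchosen points grows, and the resulting saving pays for almost all of the soft edges that it cuts.

\begin{thm}\label{chain}
Assume (H). Let $\alpha\le2$ and $\Lambda=\ln^2d/(\beta+\ln d)$. As $\Lambda\to\infty$,
\[
2-\apx(\alpha,\beta,d)\le(2+o(1))\frac{\ln\Lambda}{\ln d}.
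\]
\end{thm}
\begin{proof}
Note that $\Lambda\le\ln d$, so $d\to\infty$. If $\beta\le(\ln\ln d)^3\ln d$, then $\ln\Lambda=(1-o(1))\ln\ln d$ and Theorem \ref{lower}(a) applies. So let $\beta$ be larger. Fix $0<\eta<1/2$ and put
\[
p=\Lambda^{-1-\eta},\qquad s=(1+4\eta)\frac{\ln\Lambda}{\ln d},\qquad \ell=\Bigl\lceil\frac\beta{\ln d}\Bigr\rceil,\qquad \sqrt\varepsilon=\frac{150\ln(1/p)}\ell .
\]
For large $\Lambda$, condition \eqref{eq:adm} holds, $\ell\varepsilon=o(1)$, and
\begin{equation}\label{eq:grow}
(1+\sqrt\varepsilon/72)^\ell\ge1/p\ge1+1/(4p).
\end{equation}

Let $\pi_k=\pi_0+k\varepsilon$ for $k\le\ell$. Couple levels $k-1$ and $k$ by
\[
\mu_k(1,1)=\pi_{k-1},\qquad\mu_k(0,1)=\varepsilon,\qquad\mu_k(0,0)=1-\pi_k.
\]
Its correlation $\rho_k$ is positive, and $1-\rho_k^2=\varepsilon/(\pi_k(1-\pi_{k-1}))\ge\varepsilon$. Join the pairs of $\mu_1,\dots,\mu_\ell$ by soft edges with $\kappa=1+4p$, and take $\kappa_0=2$. Each point of level $\ell$ costs its measure. All other vertices cost nothing.

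In the yes case the optimum is at most
\[
1-\pi_\ell+\kappa\ell\varepsilon+O(\ell/\beta)=\frac{1+s}2+4p\ell\varepsilon+O(\ell/\beta)=\frac{1+s}2+o(s).
\]
Here we used $\ell/\beta=O(1/\ln d)$ and $p\ell\varepsilon=O(p\Lambda\ln^2(1/p)/\ln d)=o(1/\ln d)$.

For the no case, let $z_0,\dots,z_\ell\in[0,1]$ and $\Sigma_k=\sum_{j=1}^kS_{\rho_j}(z_{j-1},z_j)$. We claim that
\begin{equation}\label{eq:claim}
\kappa\Sigma_\ell\ge z_\ell-2(z_0-p)_+ .
\end{equation}
We have $\Sigma_k-\Sigma_j\ge|z_k-z_j|$ for $j\le k$. There are three cases.
\begin{itemize}
\item[1.] Some $k$ has $\Sigma_k\ge z_k$. Then $\Sigma_\ell\ge z_\ell$.
\item[2.] Some $k$ has $z_k>1/2$. Then $\kappa\Sigma_\ell\ge(z_\ell-z_0)+4p(1/2-z_0)\ge z_\ell-2(z_0-p)$.
\item[3.] Every $k$ has $\Sigma_k<z_k\le1/2$. Then $z_0+\Sigma_k\le z_k+2\Sigma_k<3z_k$, so Lemma \ref{gauss}(a) gives
\[
z_0+\Sigma_{k+1}\ge z_0+\Sigma_k+\sqrt\varepsilon z_k/24\ge(1+\sqrt\varepsilon/72)(z_0+\Sigma_k).
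\]
By \eqref{eq:grow}, $4p\Sigma_\ell\ge z_0$. Hence $\kappa\Sigma_\ell\ge(z_\ell-z_0)+z_0$.
\end{itemize}
This proves \eqref{eq:claim}. Apply it to $z_k=z_k^J(v)$ and average over $v$. By Lemma \ref{code}(b) and \eqref{eq:term}, every ideal cost is at least
\[
1-\Ex z_\ell^J+\kappa\,\Ex\Sigma_\ell+2\chi(I,J)\ge1-2\omega=1-o(s).
\]
Thus $\apx\ge2-(2+o(1))s$, and we let $\eta\to0$.
\end{proof}

\section{Relaxations and rounding}

Let GVC-LP be the linear programming relaxation in \cite{PP}, with the constant term kept in the objective. It replaces each product $x_ix_j$ by a variable between $\max\{0,x_i+x_j-1\}$ and $\min\{x_i,x_j\}$. A half-integral optimal solution can be found in polynomial time, and some optimal solution of GVC agrees with it on its integral coordinates \cite{HHS}. We fix those coordinates and let $V$ denote the remaining vertices.

The objective is now a sum of non-negative \textit{terms}: constants, functions of one vertex, and the costs of the edges inside $V$. Let $f(I)$ be its value when $I\subseteq V$ is the set of vertices not chosen. Let $L$ be the optimal value of GVC-LP, and let $F=f(\emptyset)$. Thus $F$ is the cost of the rounding algorithm of \cite{PP}.

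Let $E^+$ consist of the edges inside $V$ with $q^0-2q^1+q^2\ge0$, and $E^-$ of the other edges inside $V$. If $\xi$ is the indicator of $I$, the cost of $e=ij$ is
\begin{align*}
&q^2-(q^2-q^1)(\xi_i+\xi_j)+k_e\xi_i\xi_j,&&k_e=q^0-2q^1+q^2,&&e\in E^+,\\
&q^2-\tfrac12(q^2-q^0)(\xi_i+\xi_j)+k_e|\xi_i-\xi_j|,&&k_e=q^1-\tfrac12(q^0+q^2),&&e\in E^-.
\end{align*}
Collecting the linear parts of all terms, we obtain numbers $w_i$ such that
\begin{equation}\label{eq:f}
f(I)=F-w(I)+k(E^+[I])+k(\partial I).
\end{equation}
Here $E^+[I]$ is the set of edges of $E^+$ inside $I$, and $\partial I$ is the set of edges of $E^-$ with exactly one end in $I$.

For $b\in[-1,1]^V$, let $\lambda_e(b)=(b_i+b_j)_+/2$ on $E^+$ and $\lambda_e(b)=|b_i-b_j|/2$ on $E^-$. The least value of GVC-LP at $x_i=(1-b_i)/2$ is $L+D(b)$, where
\[
D(b)=-\frac12\sum_iw_ib_i+\sum_ek_e\lambda_e(b).
\]
Since $b=0$ is optimal, $D(b)\ge0$ for all $b$. Each term has a non-negative value at $b$, and these values add up to $L+D(b)$.

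\begin{lem}\label{terms}
\begin{itemize}
\item[(a)] Each term contributes to $\sum_i|w_i|$ at most $2R$ times its value at $b=0$. In particular, $\sum_i|w_i|\le2RL$.
\item[(b)] $F+k(E^-)/\beta\le RL$.
\item[(c)] Let $b\in\{-1,0,1\}^V$ and $P=\{i:b_i=1\}$. Let $L_0$ be the sum of $q_e^1$ over the edges $ij\in E^+$ with $b_i=b_j=0$. Then $f(P)\le RL_0+2(L+D(b)-L_0)$.
\end{itemize}
\end{lem}
\begin{proof}
At $b=0$, a function of one vertex has the average of its two values, an edge of $E^+$ has value $q^1$, and an edge of $E^-$ has value $(q^0+q^2)/2$. Part (a) follows by inspection. For (b), use $q^2\le Rq^1$ on $E^+$ and $q^2+k_e/\beta\le q^2+q^0$ on $E^-$. For (c), an edge counted in $L_0$ costs $q^2\le Rq^1$ in $f(P)$. The value at $b$ of any other term is the average of two non-negative numbers, one of which is its cost in $f(P)$.
\end{proof}

We strengthen GVC-LP to a semidefinite program. Its variables are unit vectors $v_0$ and $v_i$ for $i\in V$. Put $b_i=\langle v_0,v_i\rangle$, and for $e=ij$ put
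\[
y_e=\tfrac14(1+b_i+b_j+\langle v_i,v_j\rangle)\ \text{ on }E^+,\qquad y_e=\tfrac12(1-\langle v_i,v_j\rangle)\ \text{ on }E^-.
\]
The program is
\begin{align*}
\text{GVC-SDP:}\quad\text{Minimize }&\ L-\frac12\sum_iw_ib_i+\sum_ek_ey_e\\
\text{Subject to: }&\ y_e\ge\lambda_e(b)\quad\text{for all }e\in E^+\cup E^-.
\end{align*}
Let $L+X$ be its optimal value. Then $X\ge0$, and $L+X$ is at most the optimum of GVC. As usual, we ignore the arbitrarily small numerical error in solving it. Fix an optimal solution. For $\theta>0$, let $b^\theta_i$ be the sign of $b_i$ if $|b_i|>\theta$, and $0$ otherwise. Put $\Psi(J)=w(J)-k(\partial J)$.

\begin{lem}\label{window}
Let $0<2s\le r\le1$.
\begin{itemize}
\item[(a)] Some $\theta\in[r/2,r]$ has $D(b^\theta)\le2X/r$.
\item[(b)] For some $\theta'\in[-s,s]$, the set $J=\{i:b_i>\theta'\}$ has $\Psi(J)\ge F-L-X/s$.
\item[(c)] The sum $Y$ of $k_ey_e$ over the edges $ij$ with $|b_i|,|b_j|\le r$ is at most $X+RrL$.
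\end{itemize}
\end{lem}
\begin{proof}
Let $b^{[u]}=\int_0^ub^\theta\,d\theta$ be the truncation of $b$ to $[-u,u]$. The map $b_i\mapsto b_i^\theta$ is odd and non-decreasing, so $b_i^\theta\pm b_j^\theta$ is zero or has the sign of $b_i\pm b_j$. Hence, for $0<u\le1$,
\[
D(b^{[u]})=\int_0^uD(b^\theta)\,d\theta\le\int_0^1D(b^\theta)\,d\theta=D(b)\le X.
\]
This gives (a). For (b), choose $\theta'$ uniformly and let $b'=b^{[s]}/s$. Then $\Pr[i\in J]=(1+b_i')/2$, and $\Pr[e\in\partial J]=\lambda_e(b')$ for $e\in E^-$. Since $w(V)/2=F-L$, we get $\Ex\Psi(J)\ge F-L-D(b')\ge F-L-X/s$. For (c), the edges in question have $\lambda_e(b)=\lambda_e(b^{[r]})$, so
\[
X\ge D(b^{[r]})+\sum_ek_e(y_e-\lambda_e(b))\ge-\frac r2\sum_i|w_i|+Y.
\]
Now apply Lemma \ref{terms}(a).
\end{proof}

The thresholds in Lemma \ref{window} can be found by trying $O(|V|)$ values. Consider the following algorithm, with parameters $\eta,s,r,t$.

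\begin{algorithm}[H]
\caption{Window rounding for GVC}\label{alg}
\begin{algorithmic}[1]
\State Solve GVC-LP, fix the integral coordinates, and solve GVC-SDP.
\State Find $\theta$ and $J$ as in Lemma \ref{window}. Let $P=\{i:b_i>\theta\}$ and $C=J\setminus P$.
\State Draw a standard Gaussian vector $g$, and let $Z=\{i\in C:\langle g,v_i\rangle>t\}$.
\State Call $e\in E^+[C]$ \textit{tight} if $y_e\le\eta s$. Obtain $Z'$ from $Z$ by deleting both ends of every tight edge inside $Z$.
\State Let $I$ be the cheapest of $\emptyset$, $P$, $Z'$ and $P\cup Z'$. Choose the vertices of $V\setminus I$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{master}
For every $\alpha\ge1$ and $0<\eta\le1/8$ there is a $c>0$ with the following property. Let $t\ge2$ and $p=\tail(t)$. Put $p^*=p$ if $\alpha\le2$, and $p^*=1$ if $\alpha>2$. Suppose that $s>0$ satisfies
\begin{equation}\label{eq:cond}
s\le cp,\qquad \beta s^2t^2\le cp^*,\qquad 2(1+3\eta)s\ln d\le t^2.
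\end{equation}
Then Algorithm \ref{alg} with $r=s/(\sqrt c\,p^*)$ has expected ratio at most $R-(1-3\eta)R(R-1)s$ on GVC$(\alpha,\beta,d)$.
\end{thm}
\begin{proof}
In this proof, implied constants depend only on $\alpha$ and $\eta$. For small $c$ we have $2s\le r\le\sqrt c$. If $L=0$ then $F=0$, so we may scale the costs to make $L=1$. Put $\Delta=(1-3\eta)R(R-1)s$.

If $F\le(R-\Delta)(1+X)$, the set $\emptyset$ is good enough. So assume the opposite. Lemma \ref{terms}(b) then gives $X<\Delta/(R-\Delta)=O(s)$ and $k(E^-)<\beta\Delta=O(\beta s)$. By Lemma \ref{window}, $Y=O(r)$ and
\begin{equation}\label{eq:psi}
\Psi(J)\ge R-1-\Delta-\frac{\Delta}{s(R-\Delta)}=3\eta(R-1)-O(s)\ge2\eta .
\end{equation}
It suffices to show that the expected cost of the output is at most $R-\Delta$.

Let $M=\{i:|b_i|\le\theta\}$ and $Q=\{i:b_i<-\theta\}$, so that $P\subseteq J$ and $C\subseteq M$. Let $f^\circ$ be obtained from \eqref{eq:f} by omitting $k_e$ for all edges inside $C$. Then $f^\circ(Z)$ and $f^\circ(P\cup Z)$ are affine functions of the indicator of $Z$, and each vertex of $C$ lies in $Z$ with probability $p$.\\

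\noindent\textit{The case $\alpha\le2$.} We use $I_0=P\cup Z$. Let $A$ be the sum of $k_e$ over the edges of $E^+[P\cup M]$ that meet $P$. Comparing the coefficients of each $w_i$ and $k_e$ shows that
\[
f(P)-F=2D(b^\theta)-2D(-\mathbf 1_Q)-A\le4X/r-A.
\]
Also $f^\circ(J)\le F-\Psi(J)+A$. Since $p\le1/2$,
\[
\Ex f^\circ(I_0)=(1-p)f(P)+pf^\circ(J)\le F-p\Psi(J)+O(s/r).
\]

\noindent\textit{The case $\alpha>2$.} We use $I_0=Z$. We may assume that $f(P)>R-\Delta$, since otherwise $P$ is good enough. Lemma \ref{terms}(c), applied to $b^\theta$, gives $(R-2)(1-L_0)<\Delta+4X/r$. So $1-L_0=O(s/r)$. The edges counted in $L_0$ do not meet $P$, and hence $w(P)\le2R(1-L_0)$ by Lemma \ref{terms}(a). An edge of $E^-$ between $P$ and $M$ has value $(q^0+q^1)/2\ge k_e/2$ at $b^\theta$. So the sum of $k_e$ over these edges is at most $2(1+D(b^\theta)-L_0)=O(s/r)$. It follows that $\Psi(C)\ge\Psi(J)-O(s/r)$, and
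\[
\Ex f^\circ(I_0)=F-p\Psi(C)\le F-p\Psi(J)+O(ps/r).
\]

By \eqref{eq:psi} and the choice of $r$, in both cases
\begin{equation}\label{eq:main}
\Ex f^\circ(I_0)\le R-2\eta p+O(\sqrt c\,p).
\end{equation}
It remains to account for the three kinds of edges inside $C$.\\

\noindent\textit{Edges of $E^-$.} Let $\varphi$ be the angle between $v_i$ and $v_j$, so that $\varphi/\pi\le\sin(\varphi/2)=\sqrt{y_e}$. We use the standard identity
\[
\frac{\partial}{\partial\rho}\Gamma_\rho(p,p)=\frac{e^{-t^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}.
\]
Integrating from $\cos\varphi$ to 1 shows that $Z$ separates $i$ and $j$ with probability at most $e^{-t^2/2}\varphi/\pi=O(tp\sqrt{y_e})$. By the Cauchy--Schwarz inequality, these edges have expected cost
\[
O\bigl(tp\sqrt{k(E^-)Y}\bigr)=O\bigl(tp\sqrt{\beta sr}\bigr)=O(c^{1/4}p).
\]

\noindent\textit{Edges of $E^+$ that are not tight.} For any $e=ij\in E^+[C]$, the variance of $\langle g,(v_i+v_j)/2\rangle$ is
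\[
\sigma_e^2=2y_e-(b_i+b_j)/2\le2y_e+s,
\]
and $\sigma_e\le1$. Both ends lie in $Z$ with probability at most $\tail(t/\sigma_e)$. The function $x^2\tail(x)$ decreases for $x\ge2$, so this probability is at most $\sigma_e^2p$. If $e$ is not tight, then $\sigma_e^2\le3y_e/\eta$. These edges therefore have expected cost $O(pY)=O(\sqrt c\,p)$.\\

\noindent\textit{Tight edges.} None of them lies inside $Z'$, so we only pay for the deletions. A tight edge has $\sigma_e^2\le(1+2\eta)s$. By the last condition in \eqref{eq:cond}, a given vertex is deleted with probability at most
\[
d\exp\Bigl(-\frac{t^2}{2(1+2\eta)s}\Bigr)\le\exp\Bigl(-\frac{\eta t^2}{2(1+2\eta)(1+3\eta)s}\Bigr)\le e^{-\eta/s}.
\]
Deleting $i$ costs at most $|w_i|$ plus the sum of $k_e$ over the edges of $E^-$ at $i$. These amounts add up to $O(1+\beta s)=O(1/s)$. So the expected cost of the deletions is $O(e^{-\eta/s}/s)=O(s)=O(cp)$.\\

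Adding these three estimates to \eqref{eq:main}, the expected cost is at most $R-2\eta p+O(c^{1/4}p)$. Since $\Delta=O(cp)$, this is at most $R-\Delta$ for small $c$.
\end{proof}

We now choose the parameters. In the next two theorems, (H) is needed only for the lower bounds on $\apx$.

\begin{thm}\label{thmsmall}
Assume (H), and let $1\le\alpha\le2$. Then \eqref{eq:small} holds. In its second line, the implied constants depend on the constant in $\beta=\Omega(\ln^2d)$.
\end{thm}
\begin{proof}
The lower bounds on $\apx$ are Theorems \ref{chain} and \ref{lower}(b). If $\beta=o(\ln^2d)$, then $\Lambda=\ln^2d/(\beta+\ln d)\to\infty$. Fix $\eta$ and take
\begin{equation}\label{eq:choice}
t^2=2(1-\eta)\ln\Lambda,\qquad s=(1-4\eta)\frac{\ln\Lambda}{\ln d}.
\end{equation}
Then $p=\Lambda^{-1+\eta-o(1)}$, while $s\le(\ln\Lambda)/\Lambda$ and $\beta s^2t^2\le2(\ln\Lambda)^3/\Lambda$. Also $(1+3\eta)(1-4\eta)\le1-\eta$. So \eqref{eq:cond} holds for large $\Lambda$. Apply Theorem \ref{master} and let $\eta\to0$.

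If $\beta=\Omega(\ln^2d)$, then \eqref{eq:cond} holds with $\eta=1/8$, $t=2$ and $s=c'\beta^{-1/2}$, for a small constant $c'$.
\end{proof}

\begin{thm}\label{thmlarge}
Assume (H), and fix $\alpha>2$. Then \eqref{eq:large} holds for all $\beta\ge1$ and $d\ge3$. If $\beta=o(\ln^2d/(\ln\ln d)^3)$, then
\[
\apx(\alpha,\beta,d)=\alpha-(\alpha(\alpha-1)+o(1))\frac{\ln\ln d}{\ln d}.
\]
\end{thm}
\begin{proof}
The lower bounds on $\apx$ follow from Theorem \ref{lower}. For the upper bound in \eqref{eq:large}, let $s$ be $c'$ times the minimum that appears there, where $c'\le1/8$. Take $\eta=1/8$ and $t^2=4+4s\ln d$. Then $\beta s^2t^2\le4c'^2+4c'^3$. Moreover $1/p=O(e^{t^2})=O(\sqrt{\ln d})$, so $s/p=O(c')$. Thus \eqref{eq:cond} holds for small $c'$.

For the last claim, use \eqref{eq:choice} with $\Lambda$ replaced by $\ln d$. Then $s=o(p)$ and $\beta s^2t^2=O(\beta(\ln\ln d)^3/\ln^2d)=o(1)$. Apply Theorem \ref{master} and let $\eta\to0$.
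\end{proof}

\section{Other special cases}

For large $d$, our algorithm improves the ratio 2 of \cite{HL} and the ratio $2-2/d$ of \cite{BHR}.

\begin{cor}
On graphs of maximum degree $d$, GVC-HL and GVC1-HB have randomized polynomial time algorithms with expected ratio $2-(2-o(1))\ln\ln d/\ln d$. Under (H), the coefficient 2 of $\ln\ln d/\ln d$ cannot be increased.
\end{cor}
\begin{proof}
Both problems are contained in GVC$(1,1,d)$, so the algorithm of Theorem \ref{thmsmall} applies. Both contain MWVCP, for which the lower bound is due to \cite{AKS}.
\end{proof}

In the \textit{vertex cover problem with node and edge weights} (VCPNEW) of \cite{PP}, the chosen set must be a vertex cover, and each edge pays $q^1$ or $q^2$.

\begin{cor}
Assume (H). Consider VCPNEW with non-negative costs, $q_e^2\le\alpha q_e^1$ for all edges, and maximum degree $d$. As $d\to\infty$, the infimum of the expected ratios of randomized polynomial time algorithms is $R-(R(R-1)+o(1))\ln\ln d/\ln d$.
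\end{cor}
\begin{proof}
Set every $q_e^0$ larger than the sum of all vertex costs and all $q^1$ and $q^2$. This gives an instance of GVC$(\alpha,1,d)$ with the same optimum. Apply Theorem \ref{thmsmall} or \ref{thmlarge}, and choose all vertices if the output is not a vertex cover. Conversely, all edges in the proof of Theorem \ref{lower}(a) are hard, so that proof produces instances of VCPNEW.
\end{proof}

\section{Conclusion}

Under (H), we have determined the order of the best possible improvement over the ratio $\max\{2,\alpha\}$ for GVC$(\alpha,\beta,d)$, for fixed $\alpha$ and all $\beta$ and $d$. We also found the leading constant when $\alpha\le2$ and $\beta=o(\ln^2d)$, and when $\alpha>2$ and $\beta=o(\ln^2d/(\ln\ln d)^3)$. The constant remains open in the other ranges, in particular for $d=3$ and $\beta\to\infty$. It would also be interesting to describe the passage from \eqref{eq:large} to \eqref{eq:small} when $\alpha$ decreases to 2 as $d$ grows.

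\end{document}
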